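# One Nonzero per Column: The Spectrum and Sharp Threshold of CountSketch for Tall Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes CountSketch, the sketching operator with one nonzero per column, when the number of rows in the sketch is proportional to the number $n$ of columns in the input. For an arbitrary input, we give a variational formula that determines the singular value distribution of the sketched orthonormal basis, and hence that of the preconditioned matrix in randomized CholeskyQR. We then show that every matrix whose leverage scores stay below $1/2$ by a fixed margin has a sharp sketching threshold, given by a one-dimensional maximization. Above the threshold, the sketch has polylogarithmic condition number with high probability. Below it, a fixed fraction of the singular values tends to zero. Earlier guarantees at this sketch size needed leverage scores that vanish as $n$ grows. Our results show that $1.09n$ rows suffice for leverage scores up to $1/3$, and that $1.25n$ rows suffice for leverage scores up to $0.4$. At leverage $1/2$, no constant multiple of $n$ rows preserves rank with high probability.

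## 1 Introduction

Sketching is a standard way to precondition a tall matrix. Let $M$ be $m\times n$, and let $U$ be an orthonormal basis for its range. One draws a random $d\times m$ matrix $S$, factors $SM$, and uses the triangular factor to precondition $M$. The singular values of the preconditioned matrix are the reciprocals of those of $SU$.

The CQRRPT algorithm of Melnichenko, Balabanov, Murray, Demmel, Mahoney and Luszczek [MBM+25] computes a column-pivoted QR decomposition in this way. It is correct when $SU$ has full rank, and the condition number $\kappa(SU)$ controls the quality of its pivots.

The cheapest sparse choice of $S$ is *CountSketch*. Its columns are independent, and each has a single nonzero, which is a random sign in a uniformly random row. Forming $SM$ takes one addition per nonzero of $M$. For worst-case inputs, however, CountSketch needs order $n^2$ rows [CW13, NN13].

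### 1.1 When is one nonzero enough?

The experiments in [MBM+25, §4] apply CQRRPT with one nonzero per column and only $n$ rows. The pivots are as good as LAPACK's on matrices of low coherence, and they degrade on a matrix of high coherence. Coherence is measured by the *leverage scores*, the squared row norms of $U$.

These experiments raise three questions. How large can the leverage scores be before CountSketch fails? How many rows does a given matrix need? What is the spectrum of the preconditioned matrix? We answer them asymptotically for $d$ proportional to $n$.

### 1.2 Sparse sketches and coherence

Bourgain, Dirksen and Nelson [BDN15] showed that CountSketch embeds a subspace into nearly linear dimension if its leverage scores are polylogarithmically small. Cartis, Fiala and Shao [CFS21] obtained linear dimension, again for leverage scores that vanish with the dimension. Tropp's lower bound on $\sigma_{\min}(SU)$ [Tro25] needs the sparsity to be of order $\log n$ times the largest leverage score.

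For arbitrary subspaces and $d=O(n)$, recent work shows that $O(\log n)$ nonzeros per column give constant distortion [Hei26]. With $O(\sqrt{\log n})$ nonzeros, $\sigma_{\min}$ stays bounded below [BBG+26]. With a constant number it tends to zero on coordinate subspaces [HRT26]. These results leave open whether one nonzero per column even preserves rank when the leverage scores are of constant size.

### 1.3 Limiting spectra and rank thresholds

Exact asymptotics for sketching are known under rotational invariance, delocalization or asymptotic freeness; see [DL19, LPJ+24]. Sparse random matrices, which correspond to special choices of $U$, have spectra described by distributional recursions [BL10]. Their rank thresholds are closely tied to those of cuckoo hashing [FP12, CEG+20].

We borrow two ideas from this area. The first is the adaptive interpolation method of Barbier and Macris [BM19]. The second is to summarize a linear code by its response to random erasures, as in the Maxwell construction of Méasson, Montanari and Urbanke [MMU08].

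### 1.4 Our contributions and outline

Section 2 states our results. Theorem 1 reduces the spectrum of $SU$ to that of an independent reweighting of the rows of $U$, with no assumption on $U$. Theorem 2 gives the threshold for each subspace with leverage scores below $1/2$. Corollary 4 gives the worst-case threshold in terms of coherence, and Section 2.4 applies it to CQRRPT.

Section 3 derives the bound on the smallest singular value from three propositions. Section 4 concludes. Appendix A proves the variational formula, and Appendix B proves the three propositions.

### 1.5 Definitions and notation

Transposes are written $X^*$. The matrix $U\in\mathbb R^{m\times n}$ has orthonormal columns, rows $u_i^*$, and leverage scores $\ell_i=\|u_i\|^2$. For $Z\subset[m]$ we put $\Sigma_Z=\sum_{i\in Z}u_iu_i^*$. For positive semidefinite $X$, let $N_\tau(X)$ be the number of eigenvalues below $\tau$, and let
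$$\mathcal L_\eta(X)=\log\det(\eta I+X).$$

Throughout, $n\le d\le\Gamma n$ for a fixed $\Gamma$, and $n$ is large. The dimension $m$ is unrestricted. Constants $C$ depend only on parameters declared fixed, and a *polylog* is a quantity $(\log n)^C$. *With high probability* (w.h.p.) means with probability $1-o(1)$, uniformly in $U$.

A central role is played by
$$\varphi(x)=x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)},\qquad 0\le x\le1 .$$
This function is increasing, with $x^2/2\le\varphi(x)\le x^2$ and $\varphi''\ge1$.

We use two results from [Tro12, Lemma 3.4 and Theorem 1.4] about independent symmetric $n\times n$ matrices $X_k$. The first is
$$\mathbb E\operatorname{tr}\exp\Big(\sum X_k\Big)\le\operatorname{tr}\exp\Big(\sum\log\mathbb E e^{X_k}\Big).\tag{1}$$
The second is the matrix Bernstein inequality. If $\mathbb EX_k=0$, $\lambda_{\max}(X_k)\le b$ and $\|\sum\mathbb EX_k^2\|\le v$, then
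$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_k\Big)\ge t\Big)\le n\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).\tag{2}$$

## 2 Getting to know the threshold

In this section $S$ is a $d\times m$ CountSketch and $A=SU$.

### 2.1 The spectrum

For a probability law $\mu$ on $[0,\infty)$ with Laplace transform $\hat\mu$, define
$$\Psi(\mu)=\int_0^\infty\varphi\big(1-\hat\mu(t)\big)\,e^{-t}\,\frac{dt}{t}.$$
This functional is convex, and it is at most the mean of $\mu$.

**Theorem 1.** *For every $U$ and every $\eta\in(0,1]$,*
$$\mathbb E\,\mathcal L_\eta(A^*A)=\inf_\mu\Big\{\mathbb E\,\mathcal L_\eta\Big(\sum_{i=1}^m\frac{u_iu_i^*}{1+q_i}\Big)+d\,\Psi(\mu)\Big\}+O\big(n^{2/3}\eta^{-3}\big),$$
*where the $q_i$ are independent with law $\mu$. Moreover, $\operatorname{Var}\mathcal L_\eta(A^*A)\le2n/\eta$.*

The function $\eta\mapsto\int\log(\eta+x)\,\nu(dx)$ on $(0,1]$ determines the law $\nu$. So whenever the infimum divided by $n$ converges, Theorem 1 identifies the limiting distribution of the squared singular values of $A$.

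For a point mass at $q$ we have $\Psi=\log(1+q)-q/(1+q)$. Minimizing over point masses alone gives the Marchenko–Pastur formula for a Gaussian sketch. Coherence enters through the other laws.

### 2.2 A threshold for each subspace

Let $O\subset[m]$ omit each index independently with probability $x$. For $\tau\in(0,1]$, define
$$c_\tau(x)=\mathbb E\,N_\tau(\Sigma_O),\qquad d_\tau(U)=\sup_{0<x\le1}\frac{c_\tau(x)}{\varphi(x)}.$$
Thus $c_\tau(x)$ is the expected numerical rank that $U$ loses when a fraction $x$ of its rows is erased. Taking $x=1$ shows that $d_\tau(U)\ge n$.

**Theorem 2.** *Fix $\ell<1/2$ and $\varepsilon\in(0,1)$, and suppose that every $\ell_i\le\ell$.*

*(a) Fix $\tau\in(0,1]$. If $d\ge(1+\varepsilon)\,d_\tau(U)$, then w.h.p.*
$$(\log n)^{-C}\le\sigma_{\min}(A)\le\sigma_{\max}(A)\le C\log n .$$

*(b) There are constants $a,\tau_0>0$ with the following property. If $n^{-1/10}\le\tau\le\tau_0$ and $d\le(1-\varepsilon)\,d_\tau(U)$, then w.h.p. at least $an$ eigenvalues of $A^*A$ are below $\tau^a$.*

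For a sequence of subspaces, let $\gamma_*=\lim_{\tau\downarrow0}\lim_n d_\tau(U)/n$, assuming the inner limits exist. If $d/n$ tends to a limit above $\gamma_*$, then $\kappa(A)$ is polylogarithmic. If it tends to a limit below $\gamma_*$, then a fixed fraction of the singular values tends to zero.

### 2.3 The worst case at a given coherence

**Lemma 3.** *If every $\ell_i\le\ell$ and $\tau\in(0,1)$, then*
$$c_\tau(x)\le n\big((1+\tau)\tau^{-\tau}\big)^{1/\ell}x^{(1-\tau)/\ell}.$$

*Proof.* Let $\delta_i$ be the indicator of $i\in O$, and let $z>0$. By Jensen's inequality,
$$\log\mathbb Ee^{-z\delta_i\ell_i/\ell}\le(\ell_i/\ell)\log\mathbb Ee^{-z\delta_i}.$$
Apply (1) to the matrices $-z\delta_iu_iu_i^*/\ell$ and use $\sum u_iu_i^*=I$. This gives
$$c_\tau(x)\le e^{z\tau/\ell}\,\mathbb E\operatorname{tr}e^{-z\Sigma_O/\ell}\le n\,e^{z\tau/\ell}(x+e^{-z})^{1/\ell}.$$
Take $e^{-z}=\tau x$. ∎

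Since $\ell<1/2$, the lemma lets us fix $\tau_1\in(0,1)$ and $\rho\in(2,3)$ such that
$$c_{\tau_1}(x)\le Cnx^\rho\qquad(0\le x\le1).\tag{3}$$
This is the only way in which the proof of Theorem 2 uses the bound on leverage scores.

Define
$$\gamma(\ell)=\sup_{0<x\le1}\frac{x^{1/\ell}}{\varphi(x)}.$$
Some values, rounded up, appear below.

| $\ell$ | $1/5$ | $1/4$ | $1/3$ | $0.4$ | $\uparrow1/2$ |
|---|---|---|---|---|---|
| $\gamma(\ell)$ | 1.008 | 1.024 | 1.090 | 1.211 | 2 |

**Corollary 4.** *Fix $\ell<1/2$ and $\gamma>\gamma(\ell)$, and let $d=\lceil\gamma n\rceil$. If every $\ell_i\le\ell$, then w.h.p. $\kappa(A)\le(\log n)^C$. The constant $\gamma(\ell)$ is optimal whenever $1/\ell$ is an integer. The conclusion is false at $\ell=1/2$, for every $\gamma$.*

*Proof.* The function $\gamma(\cdot)$ is continuous on $(0,1/2)$. By Lemma 3, there are therefore fixed $\tau,\varepsilon>0$ with $(1+\varepsilon)d_\tau(U)\le\gamma n$. Theorem 2(a) applies.

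For optimality, let $U$ consist of $k$ stacked copies of $I_n/\sqrt k$, so that every leverage score is $1/k$. Then $c_\tau(x)=nx^k$ for all $\tau\le1/k$. If $k\ge3$ and $1\le\gamma<\gamma(1/k)$, Theorem 2(b) with $\tau=n^{-1/10}$ gives polynomially small singular values, while $\|A\|_F^2/n$ concentrates at $1$. If $k=2$, each column of $A$ vanishes independently with probability $1/(2d)$. So $A$ is singular with probability at least $1-e^{-n/(2d)}$. ∎

For an integer $k\ge3$, the number $1/\gamma(1/k)$ is the load threshold of cuckoo hashing with $k$ choices [FP12].

Some power of $\log n$ is unavoidable in Corollary 4. In the stacked example, the fullest row of $A$ has squared norm of order $\log n/\log\log n$, while $\sigma_{\min}(A)\le\sqrt k$.

### 2.4 What CQRRPT inherits

Combining Corollary 4 with [MBM+25, Theorems 2–4] gives the following statement for the algorithm's default sampling factor.

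**Corollary 5.** *Let $M$ have rank $n$ and leverage scores at most $0.4$. Run CQRRPT in exact arithmetic with a CountSketch of $\lceil1.25n\rceil$ rows. Then w.h.p. it returns a column-pivoted QR decomposition of $M$, and its preconditioned matrix has condition number at most $(\log n)^C$. Its rank-revealing coefficients are at most $(\log n)^C$ times those attained on the sketch.*

*Remark.* A normalized sum of $s$ independent CountSketches acts on $U$ as a single CountSketch acts on $s$ stacked copies of $U/\sqrt s$. Our results therefore cover $s$ nonzeros per column with locations drawn with replacement. One replaces $\ell$ by $\ell/s$.

## 3 The smallest singular value

This section and Appendix B assume the hypotheses of Theorem 2(a).

### 3.1 Summary

#### 3.1.1 The challenge

A formula for the bulk of the spectrum cannot exclude a single small singular value. To close this gap we temporarily delete a fraction $\theta=n^{-\alpha}$ of the rows of the sketch. By (3), the erased rows of $U$ account for at most about $n\theta^\rho$ nearly null directions.

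We will show that the sketch creates essentially no others. It follows that only about $n\theta^{\rho-1}$ of its rows are essential for invertibility. Since $\rho>2$, this is far fewer than the $n\theta$ rows deleted, and that margin lets us repeat the argument with a smaller $\theta$. After a bounded number of rounds, $n\theta^\rho<1$.

The argument also merges pairs of rows, so that separating them supplies fresh randomness. We therefore need a slightly larger class of sketches.

#### 3.1.2 Three intermediate results

A *design* is a list of positive integers $b_1,\dots,b_R$ with sum at most $d$. Put $\pi_r=b_r/d$ and $\theta=1-\sum\pi_r$. Each index $i\in[m]$ independently joins the *bucket* $Z_r$ with probability $\pi_r$, or is *free* with probability $\theta$. Each index also receives an independent random sign $s_i$. From now on, $A$ is the matrix with rows $a_r^*$, where
$$a_r=\sum_{i\in Z_r}s_iu_i .$$
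A row with $b_r=1$ is a *singleton*.

Let $\varepsilon_0\le1/10$ be a positive constant, chosen in Appendix B.1. The class $\mathcal D(j,\alpha)$ consists of the designs with
$$b_r\le j,\qquad\sum_rb_r(b_r-1)\le(1-2^{-j})\varepsilon_0d,\qquad n^{-\alpha}\le\theta\le jn^{-\alpha}.$$
The parameters $j\in\mathbb N$ and $\alpha\in(0,1)$ are always fixed, and estimates are uniform over the class.

For any design with $b_r\le j$, apply (2) to the symmetric dilation of $A$, and apply the scalar Bernstein inequality to each bucket. W.h.p.,
$$\|A\|\le C\log n,\qquad\max\big\{\|A\|^2,\ \max_r\operatorname{tr}\Sigma_{Z_r}\big\}\le L:=\log^3n.\tag{4}$$

Given $\eta>0$, define
$$G=(\eta I+A^*A)^{-1},\qquad h_r=1-a_r^*Ga_r,\qquad v_r=\operatorname{tr}(G\Sigma_{Z_r}).$$
If $G^{(r)}$ is the same resolvent with row $r$ removed, then
$$1/h_r=1+a_r^*G^{(r)}a_r,\qquad G\preceq G^{(r)}\preceq G/h_r.\tag{5}$$
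Call row $r$ *$\Lambda$-frozen* if $h_r<1/\Lambda$ or $v_r>\Lambda$. We track two properties.

- $\mathsf F(\alpha,\omega)$: for each $j$ there is a polylog $\Lambda$ such that, for every polylog $1/\eta$ and every design in $\mathcal D(j,\alpha)$, w.h.p. at most $n^\omega$ rows are $\Lambda$-frozen.
- $\mathsf K(\alpha,\beta)$: for each $j$ there is a polylog $1/\lambda$ such that, for every design in $\mathcal D(j,\alpha)$, w.h.p. $N_\lambda(A^*A)\le n^\beta$.

**Proposition 6.** *$\mathsf F(1/40,\omega)$ holds for some $\omega\in(0,39/40)$.*

**Proposition 7.** *Let $\beta\ge0$, $\alpha\le\alpha'<1$ and $\omega>\alpha+\beta$. Then $\mathsf K(\alpha,\beta)$ implies $\mathsf F(\alpha',\omega)$.*

**Proposition 8.** *Let $\beta\ge0$ and $\omega>0$. Then $\mathsf F(\alpha,\omega)$ and $\mathsf K(\alpha,\beta)$ together imply $\mathsf K(\alpha,\beta')$ for every*
$$\beta'>\max\{1-\rho\alpha,\ \beta+\omega+\alpha-1\}.$$

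### 3.2 Proof of Theorem 2(a)

Call $\alpha$ *good* if $\mathsf F(\alpha,\omega)$ holds for some $\omega\in(0,1-\alpha)$. By Proposition 6, $1/40$ is good.

Let $\alpha$ be good. The property $\mathsf K(\alpha,1)$ is trivial, and each use of Proposition 8 lowers $\beta$ by a fixed amount until it approaches $1-\rho\alpha$ or becomes negative. There are two cases.

If $\alpha\le1/\rho$, we obtain $\mathsf K(\alpha,\beta)$ for every $\beta>1-\rho\alpha$. Proposition 7 then gives $\mathsf F(\alpha',\omega)$ for all $\alpha'\in[\alpha,1)$ and all $\omega>1-(\rho-1)\alpha$. Hence every $\alpha'\in[\alpha,(\rho-1)\alpha)$ is good. Since $\rho-1>1$, finitely many repetitions produce a good $\alpha>1/\rho$.

If $\alpha>1/\rho$, we obtain $\mathsf K(\alpha,\beta)$ for some $\beta<0$, so that $N_\lambda(A^*A)=0$ w.h.p. Deleting $\lceil dn^{-\alpha}\rceil$ rows from a CountSketch gives a design in $\mathcal D(2,\alpha)$. Restoring these rows can only increase the smallest singular value. This proves the lower bound, and (4) gives the upper bound. ∎

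## 4 Conclusion

For sketches of linear size, we have determined the spectrum of CountSketch on every subspace and its threshold on every subspace with leverage scores bounded away from $1/2$ from below. The quadratic lower bound for CountSketch has no force at these levels of coherence. A modest oversampling factor then makes one addition per entry enough for CQRRPT.

Several questions remain. Our exponent of $\log n$ is not explicit and is presumably far from optimal. We do not know the best threshold when $1/\ell$ is not an integer. Corollary 5 concerns exact arithmetic, and the rounding analysis of [MBM+25] assumes constant distortion, so it would have to be adapted. Finally, we do not treat sketches with several nonzeros per column whose locations are drawn without replacement.

## Appendix A. Analysis of the log-determinant

### A.1 Replacing rows by weights

Consider a design with $b_r\le j$ and $\theta>0$. Let $\eta\in(0,1]$, and put $\Delta=\theta^{-2}\eta^{-3}$.

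Given laws $\mu_1,\dots,\mu_R$ on $[0,\infty)$, assign each $i\in Z_r$ the weight $w_i=1/(1+q_i)$, with $q_i\sim\mu_r$ independent. Free indices have weight zero. Define
$$W_r=\sum_{i\in Z_r}w_iu_iu_i^*,\qquad W=\sum_rW_r,\qquad X_r=\sum_{r'<r}a_{r'}a_{r'}^*+\sum_{r'>r}W_{r'}.$$
The weights are i.i.d., and the law of $W$ depends on the $\mu_r$ only through the mixture $\sum\pi_r\mu_r$.

Let $G_r=(\eta I+X_r)^{-1}$ and $V_r=\operatorname{tr}(G_r\Sigma_{Z_r})$. Let $F_r$ be the union of $Z_r$ and the free indices. Define a finite measure and its Laplace exponent by
$$\nu_r=\frac1{d(\theta+\pi_r)}\,\mathbb E\sum_{i\in F_r}\delta_{u_i^*G_ru_i},\qquad\psi_r(t)=\int(1-e^{-tx})\,\nu_r(dx).$$
The first moment of $\nu_r$ is at most $1/\eta$.

The measure $\nu_r$ depends only on $\mu_{r+1},\dots,\mu_R$. Working down from $r=R$, we can therefore choose compound Poisson laws with $\hat\mu_r=e^{-b_r\psi_r}$ for every $r$. We call these laws *matched*.

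**Lemma 9.** *For any laws $\mu_r$,*
$$\mathbb E\mathcal L_\eta(A^*A)\le\mathbb E\mathcal L_\eta(W)+\sum_r\Psi(\mu_r)+C\Delta.\tag{6}$$
*For the matched laws,*
$$\mathbb E\mathcal L_\eta(A^*A)\ge\mathbb E\mathcal L_\eta(W)+\sum_r\Psi(\mu_r)-C\Delta.\tag{7}$$
*Moreover,*
$$\mathbb E(a_r^*G_ra_r-V_r)^2\le C\Delta/n,\qquad\big|\mathbb Ee^{-tV_r}-e^{-b_r\psi_r(t)}\big|\le Ct^2\Delta/n.\tag{8}$$

*Proof.* Condition on $F_r$ and $X_r$. Then $Z_r$ contains each element of $F_r$ independently with probability $p=\pi_r/(\theta+\pi_r)\le j/(d\theta)$. Write $g_i=u_i^*G_ru_i$.

Let $K^\circ$ be the off-diagonal part of the matrix $(u_i^*G_ru_k)_{i,k\in Z_r}$. Then
$$\mathbb E\|K^\circ\|_F^2\le p^2n/\eta^2\le C\Delta/n.$$
Over the signs, $a_r^*G_ra_r$ has mean $V_r$ and variance $2\|K^\circ\|_F^2$. This proves the first bound in (8).

For the second, put $Q=p\sum_{i\in F_r}(1-e^{-tg_i})$, so that $\mathbb EQ=b_r\psi_r(t)$. The conditional expectation of $e^{-tV_r}$ is $\prod_{i\in F_r}(1-p(1-e^{-tg_i}))$. This differs from $e^{-Q}$ by at most $p^2t^2\sum g_i^2\le p^2t^2n/\eta^2$.

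To bound the variance of $Q$, write $X_r=B^*B$, where $B$ has the rows $a_{r'}^*$ for $r'<r$ and one further row for each index. That row is $\sqrt{w_i}\,u_i^*$ if $i$ lies in a bucket $r'>r$, and zero otherwise. Resampling index $k$ changes $B$ by a rank-one matrix $E$ of norm at most $2\sqrt{\ell_k}$. The resolvents satisfy
$$G_r-G_r'=G_r(E^*B'+B^*E)G_r',\qquad\|BG_r\|,\ \|B'G_r'\|\le\eta^{-1/2}.$$
So $G_r$ changes by at most $4\sqrt{\ell_k}\,\eta^{-3/2}$ in nuclear norm, and $Q$ changes by at most $5pt\sqrt{\ell_k}\,\eta^{-3/2}$. The Efron–Stein inequality gives $\operatorname{Var}Q\le Ct^2\Delta/n$. Since $|\mathbb Ee^{-Q}-e^{-\mathbb EQ}|\le\operatorname{Var}Q$, this proves (8).

Next we compare adding $a_ra_r^*$ to $X_r$ with adding $W_r$. Second-order Taylor expansion in $K^\circ$ gives
$$\mathbb E[\mathcal L_\eta(X_r+a_ra_r^*)-\mathcal L_\eta(X_r)]=\mathbb E\log(1+V_r)+O(\Delta/n),$$
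$$\mathbb E[\mathcal L_\eta(X_r+W_r)-\mathcal L_\eta(X_r)]=\mathbb E\sum_{i\in Z_r}\log(1+w_ig_i)+O(\Delta/n).$$
In the first line the linear term has mean zero. In the second it vanishes because $K^\circ$ has zero diagonal. In both, the second derivative is bounded because the argument of the logarithm stays at least the identity.

Now use (8) and the identity
$$\log\Big(1+\frac x{1+q}\Big)=\int_0^\infty(1-e^{-tx})\,e^{-tq}\,e^{-t}\frac{dt}t .$$
The difference between the two increments is
$$\int_0^\infty\big[1-e^{-b_r\psi_r}-b_r\psi_r\,\hat\mu_r\big]e^{-t}\frac{dt}t+O(\Delta/n).$$
For $y\in(0,1]$, the maximum of $1-e^{-z}-zy$ over $z\ge0$ is $\varphi(1-y)$, attained at $e^{-z}=y$. So the integral is at most $\Psi(\mu_r)$, with equality for the matched laws.

Finally, $X_r+W_r=X_{r-1}+a_{r-1}a_{r-1}^*$. The differences therefore telescope to $\mathbb E\mathcal L_\eta(A^*A)-\mathbb E\mathcal L_\eta(W)$. ∎

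### A.2 Proof of Theorem 1

Delete $\lceil dn^{-1/3}\rceil$ rows of the CountSketch. This gives a design of singletons with $\theta\asymp n^{-1/3}$ and $\Delta\le n^{2/3}\eta^{-3}$. For positive semidefinite $X$ and $Y$,
$$0\le\mathcal L_\eta(X+Y)-\mathcal L_\eta(X)\le\operatorname{tr}Y/\eta.$$
Thus freeing indices changes each of $\mathbb E\mathcal L_\eta(A^*A)$ and $\mathbb E\mathcal L_\eta(W)$ by at most $\theta n/\eta$.

For the upper bound, use (6) with every $\mu_r=\mu$. For the lower bound, use (7) and let $\mu$ be the average of the matched laws. By convexity and $\Psi(\mu)\le1/\eta$,
$$\sum_r\Psi(\mu_r)\ge R\,\Psi(\mu)\ge d\,\Psi(\mu)-\theta d/\eta.$$

For the variance, the gradient of $A\mapsto\mathcal L_\eta(A^*A)$ is $2AG$, whose operator norm is at most $\eta^{-1/2}$. Resampling column $i$ of $S$ therefore changes the value by at most $2\sqrt{\ell_i/\eta}$. The Efron–Stein inequality completes the proof. ∎

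### A.3 Proof of Theorem 2(b)

Take $\tau_0\le\tau_1$. By hypothesis, some $x>0$ satisfies $c_\tau(x)\ge(1+\varepsilon)d\varphi(x)$. By (3) and $\varphi(x)\ge x^2/2$, this $x$ is at least a constant $x_0>0$.

Apply Theorem 1 with $\eta=\tau$. Let $q_i=1/\tau$ with probability $x$, and $q_i=0$ otherwise. The reweighted matrix is at most $\Sigma_O+\tau I$, where $O=\{i:q_i=0\}$. Hence its expected $\mathcal L_\tau$ is at most $n\log3-c_\tau(x)\log(1/\tau)$.

By convexity of $\varphi$,
$$\Psi(\mu)\le\varphi(x)\int_0^\infty(1-e^{-t/\tau})e^{-t}\frac{dt}t=\varphi(x)\log(1+1/\tau).$$
Put $a=\varepsilon\varphi(x_0)/3$. Since $\tau\ge n^{-1/10}$, both the error term and the standard deviation in Theorem 1 are $o(n)$. So w.h.p.
$$\mathcal L_\tau(A^*A)\le-3an\log(1/\tau)+Cn.$$
If fewer than $an$ eigenvalues were below $\tau^a$, the left side would be at least $-2an\log(1/\tau)$. This is impossible when $\tau_0$ is small enough. ∎

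## Appendix B. Technical results on the smallest singular value

### B.1 Proof of Proposition 6

Put $\xi=(\rho-2)/4$. We need a way to pass from Laplace transforms to tails.

**Lemma 10.** *Suppose the Laplace transforms of $Y,Y'\ge0$ differ by at most $\delta$ on $[0,1]$. For a constant $C_0=C_0(\xi)\ge2$ and every positive integer $k\le\Lambda$,*
$$\mathbb P(Y'>C_0\Lambda)\le e^{\xi k}\big(\mathbb P(Y>\Lambda)+e^{-2k}+2^k\delta\big).$$

*Proof.* Let $f(x)=(1-e^{-x/(e^2\Lambda)})^k$. Binomial expansion gives $|\mathbb Ef(Y)-\mathbb Ef(Y')|\le2^k\delta$. We have $f\le e^{-2k}$ on $[0,\Lambda]$ and $f\le1$ everywhere. For large $C_0$, we have $f\ge e^{-\xi k}$ on $[C_0\Lambda,\infty)$. ∎

Fix a design in $\mathcal D(j,1/40)$ and a polylog $1/\eta$. Then $\Delta\le n^{1/20+o(1)}$. Below, the choice of $\eta$ affects how large $n$ must be, but not the constants.

Choose any row and put it last. Order the others so that no two consecutive ones are both non-singletons. Use the matched laws. Let $Y_r$ be compound Poisson with Laplace transform $f_r=e^{-\psi_r}$, so that $\mu_r$ is the law of a sum of $b_r$ independent copies of $Y_r$. Define
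$$T(\Lambda)=\max_r\mathbb P(Y_r>\Lambda).$$

**The transforms $f_r$ nearly coincide.** Write $\|f\|^2=\int_0^\infty f(t)^2e^{-t}\,dt/t$. Replace the law of every singleton by the average of these laws, and let $\bar f$ be its Laplace transform. The mixture is unchanged. Comparing (6) for the new laws with (7) for the matched laws, and using $\varphi''\ge1$, gives
$$\sum_{r:\,b_r=1}\|f_r-\bar f\|^2\le C\Delta.\tag{9}$$

Consecutive exponents are also close. The matrix $X_r-X_{r-1}$ has expected nuclear norm at most $2j$, so $G_r-G_{r-1}$ has expected nuclear norm at most $2j/\eta^2$. The indices in the symmetric difference of $F_r$ and $F_{r-1}$ have expected total leverage at most $2j$. The factors $\theta+\pi_r$ and $\theta+\pi_{r-1}$ agree to relative error $j/(d\theta)$. Hence
$$|\psi_r(t)-\psi_{r-1}(t)|\le\frac{Ct}{n\theta\eta^2}.$$

By (9), every window of $\lceil\sqrt n\rceil$ consecutive rows contains a singleton with $\|f_r-\bar f\|^2\le C\Delta/\sqrt n$. Together with the last display, this shows that $\|f_r-\bar f\|^2\le n^{-9/20+o(1)}$ for every $r$.

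Each $f_r$ is $(1/\eta)$-Lipschitz. A gap of size $\delta$ between $f_r$ and $f_{r'}$ at a point of $[0,1]$ therefore forces $\|f_r-f_{r'}\|^2\ge\delta^3\eta/C$. Thus
$$\sup_{0\le t\le1}|f_r(t)-f_{r'}(t)|\le n^{-3/20+o(1)}\le\theta^5\qquad\text{for all }r,r'.\tag{10}$$

**A first tail bound.** This is the step that uses $d\ge(1+\varepsilon)d_\tau(U)$. Choose $\delta>0$ so that
$$\varphi(\min\{1,(1+2\delta)x\})\le(1+\varepsilon/2)\varphi(x)\qquad(0\le x\le1).$$
This is possible because $\varphi(x)/x^2$ is continuous and positive on $[0,1]$. Then choose $\varepsilon_0\le1/10$ and $K\ge2$ so that $(1+\sqrt{2\varepsilon_0})/(1-e^{-K/2})\le1+\delta$.

Put $x_r(t)=1-\hat\mu_r(t)$, and define $\bar x(t)$ by $d\varphi(\bar x)=\sum_r\varphi(x_r)$. Convexity gives $\sum x_r\le d\bar x$. By Cauchy–Schwarz and the definition of the class,
$$\sum_r\pi_rx_r\le\bar x+\Big(\frac1d\sum(b_r-1)^2\Big)^{1/2}\Big(\frac1d\sum x_r^2\Big)^{1/2}\le(1+\sqrt{2\varepsilon_0})\,\bar x.$$

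Let $t\le1/K$. If $1/(1+q)<t$, then $1-e^{-Ktq}>1-e^{-K/2}$. Hence
$$y(t):=\mathbb P(w_i<t)\le\theta+(1+\delta)\,\bar x(Kt).$$
We have $W\succeq t\Sigma_O$ for $O=\{i:w_i\ge t\}$. Treating the cases $\theta\le\delta\bar x(Kt)$ and $\theta>\delta\bar x(Kt)$ separately, we find
$$\mathbb EN_{\tau t}(W)\le c_\tau(y(t))\le\frac{d\varphi(y(t))}{1+\varepsilon}\le(1-\varepsilon/4)\,d\varphi(\bar x(Kt))+Cd\theta^2 .$$

Eigenvalue by eigenvalue,
$$\mathcal L_\eta(W)\ge n\log\tau-\int_\eta^1N_{\tau t}(W)\,\frac{dt}t.$$
Also $d\int_0^1\varphi(\bar x(t))\,dt/t\le\sum\Psi(\mu_r)+d$. Bounding $N_{\tau t}$ by $n$ for $t>1/K$, we obtain
$$\mathbb E\mathcal L_\eta(W)\ge-(1-\varepsilon/4)\sum_r\Psi(\mu_r)-Cn.$$
On the other hand, $\mathbb EA^*A\preceq I$, so concavity gives $\mathbb E\mathcal L_\eta(A^*A)\le n\log2$. By (7), $\sum\Psi(\mu_r)\le Cn$.

Some singleton therefore has $\Psi(\mu_r)\le C$. Since $1-f_r$ is increasing, this gives $1-f_r(t)\le C/\sqrt{\log(1/t)}$ for $t<1$. Using (10) and $\mathbb P(Y_r>\Lambda)\le2(1-f_r(1/\Lambda))$, we conclude that
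$$T(\Lambda)\le C/\sqrt{\log\Lambda}+2\theta^5\qquad(\Lambda>1).\tag{11}$$

**The tail improves itself.** The matrix $X_1$ is an i.i.d. reweighting of the $u_iu_i^*$, with weight zero on $F_1$. In this paragraph $w_i$ denotes these weights. Then $d\,\nu_1$ is the sum over $i$ of the laws of
$$u_i^*(\eta I+X_1-w_iu_iu_i^*)^{-1}u_i.$$

Let $\Lambda\ge1$ and $O=\{i:w_i\ge1/(2j\Lambda)\}$. Each index is omitted from $O$ with a probability $y$ satisfying
$$0<y\le\theta+j/d+jT(\Lambda).$$
Suppose $y\le1/2$. The quadratic form above is at most $2j\Lambda z_i$, where $z_i=u_i^*(\eta I+\Sigma_{O\setminus\{i\}})^{-1}u_i$. Let $J=\{i\in O:z_i>8/\tau_1\}$. Since $z_i$ is independent of the event $i\in O$,
$$\mathbb E|J|=(1-y)\sum_i\mathbb P(z_i>8/\tau_1).$$

For $i\in J$, the vector $\tilde u_i=(\eta I+\Sigma_O)^{-1/2}u_i$ has squared norm $z_i/(1+z_i)>1-\tau_1/8$. Remove each element of $O$ independently with probability $y$, leaving $O'$, and put $J'=J\setminus O'$. The matrix $\sum_{J'}\tilde u_i\tilde u_i^*$ is at most $I$, has rank at most $|J'|$, and has trace at least $(1-\tau_1/8)|J'|$. So at least $|J'|/2$ of its eigenvalues are at least $1-\tau_1/4$.

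There is consequently a subspace of dimension at least $|J'|/2$ on which
$$x^*\Sigma_{O'}x\le\frac{\tau_1}4\,x^*(\eta I+\Sigma_O)x\le\frac{\tau_1}2\|x\|^2.$$
By (3), $y\,\mathbb E|J|/2\le c_{\tau_1}(2y)\le Cny^\rho$. With $C_1=16j/\tau_1$, it follows that
$$\nu_1\big((C_1\Lambda,\infty)\big)\le Cy^{\rho-1}.$$

Regard $Y_1$ as a compound Poisson process at time one. Suppose it exceeds $3C_1\Lambda$ with no jump larger than $C_1\Lambda$. Then, after first exceeding $C_1\Lambda$, it must gain more than $C_1\Lambda$ again. The strong Markov property gives
$$\mathbb P(Y_1>3C_1\Lambda)\le Cy^{\rho-1}+T(\Lambda)^2.$$

Now suppose that $T(\Lambda)\le e^{-k}$ for an integer $k$ with $k_0\le k\le\min\{\Lambda,\log(1/\theta)\}$, where $k_0$ is a large constant. Then $y\le Ce^{-k}\le1/2$. Lemma 10 and (10) give
$$T(3C_0C_1\Lambda)\le Ce^{\xi k}e^{-(\rho-1)k}\le e^{-(1+2\xi)k}.$$
By (11), we can start with $k=k_0$ and a constant $\Lambda$. Each round multiplies $\Lambda$ by a constant and lets us replace $k$ by $\min\{\lceil(1+\xi)k\rceil,\lfloor\log(1/\theta)\rfloor\}$. After $O(\log\log n)$ rounds we reach $k=\lfloor\log(1/\theta)\rfloor$, and one more round yields
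$$T(\Lambda)\le C\theta^{1+2\xi}$$
for a polylog $\Lambda\ge\log(1/\theta)$ that does not depend on $\eta$.

**Returning to the sketch.** For the last row, $G_R=G^{(R)}$. By (8), the Laplace transform of $V_R$ is within $\theta^5$ of $\hat\mu_R$ on $[0,1]$. Also $\mu_R((j\Lambda,\infty))\le jT(\Lambda)$. Lemma 10 with $k=\lfloor\log(1/\theta)\rfloor$ gives
$$\mathbb P(V_R>C_0j\Lambda)\le C\theta^{1+\xi}.$$
By (8) again, $a_R^*G_Ra_R\le V_R+1$ except with probability $C\Delta/n\le\theta^5$. In view of (5), the last row is $(C_0j\Lambda+2)$-frozen with probability at most $C\theta^{1+\xi}$.

That row was arbitrary. Markov's inequality gives $\mathsf F(1/40,\omega)$ with $\omega=1-(1+\xi/2)/40$. ∎

### B.2 Proof of Proposition 7

Take a design in $\mathcal D(j,\alpha')$. Let $J$ contain each row independently with probability $2n^{-\alpha}$, and let $A'$ be $A$ without the rows in $J$. W.h.p. the design of $A'$ lies in $\mathcal D(j+3,\alpha)$. So w.h.p. $N_\lambda(A'^*A')\le n^\beta$ for a polylog $1/\lambda$.

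Let $\Pi$ be the spectral projector of $A'^*A'$ for the eigenvalues below $\lambda$. For $r\in J$,
$$G^{(r)}\preceq(\eta I+A'^*A')^{-1}\preceq I/\lambda+\Pi/\eta.$$
On the event (4), the relations (5) give
$$v_r\le\frac L\lambda+\frac{\operatorname{tr}(\Pi\Sigma_{Z_r})}\eta,\qquad\frac1{h_r}\le1+\frac L\lambda+\frac{\|\Pi a_r\|^2}\eta.$$
The sum over $r$ of $\operatorname{tr}(\Pi\Sigma_{Z_r})+\|\Pi a_r\|^2$ is at most $(1+L)n^\beta$. With $\Lambda=L/\lambda+2$, it follows that w.h.p. at most $(1+L)n^\beta/\eta=n^{\beta+o(1)}$ rows in $J$ are $\Lambda$-frozen.

The set $J$ is independent of $A$. Given that more than $n^\omega$ rows are frozen, $J$ contains at least $n^{\omega-\alpha}$ of them with probability $1-o(1)$. Since $\omega-\alpha>\beta$, the conditioning event has probability $o(1)$. ∎

### B.3 Proof of Proposition 8

Put $\zeta=\beta+\omega+\alpha-1$. We first show that few buckets have large $v_r$. We then show that the sketch controls all the other buckets.

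**Lemma 11.** *For each $j$ there is a polylog $\Lambda_1$ such that, for every polylog $1/\eta$ and every design in $\mathcal D(j,\alpha)$, w.h.p. at most $n^{\zeta+o(1)}$ rows have $v_r>\Lambda_1$.*

*Proof.* Take $\Lambda$ and $\lambda$ from the two hypotheses, and set $\Lambda_1=6\Lambda^2+4L/\lambda+1$. For $i\in Z_r$, define
$$E_i=\big(u_i^*Gu_i-4\ell_i/\lambda\big)_+\,\mathbf 1\{v_r>\Lambda_1\},$$
and put $E_i=0$ for free $i$. On the event (4), each row with $v_r>\Lambda_1$ contributes at least one to $\sum E_i$. So it suffices to bound this sum.

Let $\mathcal G$ be the event that at most $n^\omega$ rows are $\Lambda$-frozen and $N_\lambda(A^*A)\le n^\beta$. It holds w.h.p. Let $\mathcal G'$ be the event that at most $2n^\omega$ rows are $2\Lambda$-frozen and $N_\lambda(A^*A)\le2n^\beta$.

Freeing one index changes $A$ by a matrix of rank at most one. This has three effects:

- $N_\lambda$ changes by at most one.
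- $G$ changes by a matrix of rank at most two and norm at most $1/\eta$, so the $v_r$ increase by at most $2/\eta$ in total.
- The matrix $\eta(\eta I+AA^*)^{-1}$, whose diagonal entries are the $h_r$, changes by a matrix of rank at most two and norm at most one. So the $h_r$ change by at most $2$ in total.

Hence freeing one index takes any configuration in $\mathcal G$ to one in $\mathcal G'$.

Now start from a configuration in which $i$ is free, and move $i$ into bucket $r$. Mark the new quantities with a plus sign. Put $g=u_i^*Gu_i$ and $k_{ri}=a_r^*Gu_i$. Two applications of the Sherman–Morrison formula give
$$g^+=\frac{g}{(1+s_ik_{ri})^2+gh_r}.\tag{12}$$

Suppose row $r$ was not $2\Lambda$-frozen. Then $g^+\le1/h_r\le2\Lambda$. The move leaves $G^{(r)}$ unchanged, so $G^+\preceq G/h_r$ by (5). Hence $v_r^+\le4\Lambda^2+2\Lambda\le\Lambda_1$, and $E_i^+=0$.

For the remaining rows, let $\Pi$ be the spectral projector of the original $A^*A$ for the eigenvalues below $\lambda$. If $|k_{ri}|\le1/2$, then (12) gives
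$$g^+\le4g\le4\ell_i/\lambda+4\|\Pi u_i\|^2/\eta.$$
Otherwise $g^+\le1/\eta\le4k_{ri}^2/\eta$. In both cases,
$$E_i^+\le\frac4\eta\big(\|\Pi u_i\|^2+k_{ri}^2\big).$$
Note that $\sum_i\|\Pi u_i\|^2=N_\lambda(A^*A)$ and $\sum_ik_{ri}^2=\|Ga_r\|^2\le1/\eta$.

The configuration after the move is $\pi_r/\theta$ times as likely as the one before it. Summing over the original configurations, their free indices and their $2\Lambda$-frozen rows, we obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_iE_i\Big]\le\frac j{d\theta}\cdot2n^\omega\cdot\frac4\eta\Big(2n^\beta+\frac1\eta\Big)=n^{\zeta+o(1)}.$$
Markov's inequality finishes the proof. ∎

**Merging rows.** Take a design in $\mathcal D(j,\alpha)$. Partition its rows into a bounded number $k$ of groups $P$, each with $\sum_{r\in P}b_r\le2^{-j-2}\varepsilon_0d$.

Fix one group. Pair each $r\in P$ with its own singleton $r'\notin P$, and merge the two. The merged bucket is $\hat Z_r=Z_r\cup Z_{r'}$, and the merged row is $\hat a_r=a_r+a_{r'}$. Each merge increases $\sum b_r(b_r-1)$ by $2b_r$, so the merged design lies in $\mathcal D(j+1,\alpha)$. Let $\hat A$ be its matrix, and take $\Lambda_1$ from Lemma 11 for this class. Set
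$$K=\Lambda_1\log^2n,\qquad\eta=\frac{\tau_1}{4kK}.$$
This choice of $\eta$ is allowed because $\Lambda_1$ does not depend on $\eta$.

For $r\in P$, put $z_r=(a_r-b_ra_{r'})/\sqrt{b_r}$. Expanding the squares shows that
$$\hat A^*\hat A+\sum_{r\in P}z_rz_r^*\preceq(j+1)A^*A.\tag{13}$$
Condition on the merged buckets and all signs. Then $z_r=\sum_{i\in\hat Z_r}\chi_is_iu_i$. Here the $\chi_i$ are independent, equal to $b_r^{-1/2}$ with probability $b_r/(b_r+1)$ and to $-b_r^{1/2}$ otherwise. They have mean zero and variance one, and $\chi_i^2\le j$. In particular, the $z_r$ are independent with covariances $\Sigma_{\hat Z_r}$.

**Separating them again.** Let $P_0$ consist of the $r\in P$ with $v_r\le\Lambda_1$ in the merged design. Put
$$B=K(\eta I+\hat A^*\hat A)+\sum_{r\in P_0}\Sigma_{\hat Z_r},\qquad\tilde z_r=B^{-1/2}z_r,\qquad H_r=\mathbb E\,\tilde z_r\tilde z_r^*.$$
For $r\in P_0$ we have $\operatorname{tr}H_r\le\Lambda_1/K=\log^{-2}n$, and $\sum_{P_0}H_r\preceq I$. Fourth-moment bounds for sums of the $\chi_i$, together with Cauchy–Schwarz, give
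$$\mathbb E(\tilde z_r\tilde z_r^*)^2\preceq C\operatorname{tr}(H_r)\,H_r.$$
Apply (2) to the matrices $H_r-\tilde z_r\tilde z_r^*$, with $b$ and $v$ both $O(\log^{-2}n)$. W.h.p. their sum is at most $I/2$. Undoing the normalization and using (13), we get
$$\sum_{r\in P_0}\Sigma_{\hat Z_r}\preceq2\sum_{r\in P_0}z_rz_r^*+K(\eta I+\hat A^*\hat A)\preceq K\big(\eta I+(j+1)A^*A\big).\tag{14}$$

By Lemma 11 and (4), the merged buckets in $P\setminus P_0$ have total leverage at most $n^{\zeta+o(1)}$ w.h.p.

**Counting small eigenvalues.** Let $O$ be the set of indices that are not free. Summing (14) over the $k$ groups shows that w.h.p.
$$\Sigma_O\preceq\frac{\tau_1}4I+kK(j+1)A^*A+E,$$
where $E\succeq0$ has trace at most $n^{\zeta+o(1)}$. Thus $E$ has at most $n^{\zeta+o(1)}$ eigenvalues above $\tau_1/4$. By (3) and Markov's inequality, w.h.p. $\Sigma_O$ has at most $n^{1-\rho\alpha+o(1)}$ eigenvalues below $\tau_1$.

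On a subspace of codimension at most $n^{\beta'}$, we therefore have
$$\|Ax\|^2\ge\frac{\tau_1}{2kK(j+1)}\|x\|^2.$$
The coefficient is at least the reciprocal of a polylog, which proves $\mathsf K(\alpha,\beta')$. ∎
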